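# Online Mobile Data Offloading with Replication: The Optimal Asymptotic Ratio for Boundedly Many Sizes or Slight Extra Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile user holds indivisible data items with deadlines and meets WiFi access points of limited capacity. Access points can fail, so an item may be assigned to several of them. We ask how much of the expected saving of the best offline plan can be obtained online, when all items are known at the start but neither future access points nor past failures are known. We give a deterministic polynomial-time algorithm that, for uniform WiFi costs, obtains a fraction arbitrarily close to $1-1/e$, less an additive constant. This holds with exact capacities if the number of distinct item sizes is bounded, and for arbitrary sizes if capacities are enlarged by an arbitrarily small factor. No randomized algorithm does better as the number of sizes grows and the enlargement vanishes. With arbitrary sizes and exact capacities, the best deterministic fraction is exactly $1/2$. We also determine both constants for heterogeneous costs, when the savings per unit of data lie in a known range.

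**Index Terms**—competitive analysis, deadline-sensitive data offloading, online knapsack, replication.

## 1 Introduction

Uploading through WiFi is cheaper than uploading through a cellular network, but WiFi contacts are short, unreliable and hard to predict. At each contact, a user must decide which items to send before knowing what the rest of the trip will offer.

Gao *et al.* [1] modeled each access point (AP) as a knapsack that works with some probability. An item may be placed in several knapsacks, and it is delivered if any of them works before its deadline. They studied an offline problem, an online problem without replication, and an offline problem with heterogeneous costs, and claimed a ratio of 2 for each. We study the most general of these problems, with replication and heterogeneous costs, in the online setting.

For uniform costs, the best earlier online guarantee that we know for this problem is the ratio 2 of the greedy algorithm [2]. Two obstacles prevent a direct use of the better algorithms for online matching. First, every item can have its own deadline, and one AP can take many items at once. Second, replication leaves items delivered with different probabilities. The optimum may then assign an item whose probability matches none of the algorithm's items.

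We handle the first obstacle by grouping items into blocks and spreading the optimal solution over the blocks. We handle the second by pricing each probability level of a block separately. A convexity argument shows that some item of the block is always at least as attractive as an imaginary item at any level.

Suppose that the saving per unit of data lies in $[1,\Theta]$. Let $\gamma\in(0,1)$ be the unique solution of

$$\gamma\ln\Theta+\ln\frac1{1-\gamma}=1. \tag{1}$$

For uniform costs, $\Theta=1$ and $\gamma=1-1/e$. In general, $\ln\Theta+1\le 1/\gamma\le\ln\Theta+e/(e-1)$. Our contributions are the following, where capacities are at most 1, $\Theta$ is known, and all items are present at the start.

- With $k$ distinct sizes and exact capacities, a deterministic online algorithm obtains $(1-3\varepsilon)\gamma\,\mathrm{OPT}-8\Theta k/\varepsilon^2$, for arbitrary deadlines and success probabilities (Theorem 3).
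- With arbitrary sizes and $1+3\varepsilon$ times the capacity, it obtains $(1-5\varepsilon)\gamma\,\mathrm{OPT}-K$, where $K$ depends only on $\varepsilon$ and $\Theta$ (Theorem 4).
- The constant $\gamma$ cannot be increased in either statement, even with randomization (Theorem 2).
- With arbitrary sizes and exact capacities, the optimal deterministic ratio is exactly $1+\Theta$ (Theorem 1). Any extra capacity thus reduces it from linear to logarithmic in $\Theta$.

Section 2 gives the model. Section 3 contains the lower bounds and the algorithm, and Section 4 treats arbitrary sizes. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Model and Problem Formulation

### 2.1 Offloading Model

At time 0, the user holds items $d_i=\langle s_i,t_i\rangle$, with size $s_i$ and deadline $t_i$. Offloading opportunities $w_j=\langle\tau_j,p_j,q_j,r_j\rangle$ occur at times $\tau_1<\tau_2<\cdots$. Opportunity $w_j$ has capacity $q_j$ and works with probability $p_j$, independently of the others. Its *saving rate* $r_j$ is the cellular cost minus its own cost, per unit of data. We choose units so that $s_i,q_j\in(0,1]$ and $r_j\in[1,\Theta]$.

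An item occupies capacity in every opportunity to which it is assigned. It is delivered by the first of them that works, and by the cellular network if none works.

### 2.2 Problem Formulation

***Definition 1.*** [*Data Offloading Solution*] A solution $\Phi$ is a set of pairs $(i,j)$, each assigning $d_i$ to $w_j$. Every pair must satisfy $t_i\ge\tau_j$, and the items assigned to $w_j$ must have total size at most $q_j$.

***Definition 2.*** [*Level*] The level $\ell_i$ of an item is the probability that one of its assignments so far works. It starts at 0, and an assignment to $w_j$ raises it from $x$ to

$$T_j(x)=x+p_j(1-x).$$

We denote the interval $[x,T_j(x))$ crossed by this assignment by $I_{ij}(\Phi)$.

The intervals of one item are disjoint. The length $|I_{ij}(\Phi)|$ is the probability that $w_j$ is the opportunity that delivers $d_i$.

***Definition 3.*** [*Expected Saving*] The expected saving of $\Phi$ is

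$$\mathcal C(\Phi)=\sum_{(i,j)\in\Phi}s_i\,r_j\,|I_{ij}(\Phi)|.$$

This is the objective in Eq. (27) of [1], and for $\Theta=1$ it is their Problem (P2). We fix an optimal solution $\Phi^*$ and write $\mathrm{OPT}=\mathcal C(\Phi^*)$ and $I_{ij}=I_{ij}(\Phi^*)$. Thus the benchmark knows all opportunities in advance, but not the outcomes of those with $p_j<1$.

***Definition 4.*** [*Competitive Ratio*] An online algorithm knows the items and $\Theta$. It learns $w_j$ at time $\tau_j$ and irrevocably chooses its items, without observing any outcomes. It *guarantees the fraction* $\lambda$ on a class of instances if, for some constant $K$, its solution satisfies $\mathbb E\,\mathcal C(\Phi)\ge\lambda\,\mathrm{OPT}-K$ on the whole class. Its asymptotic competitive ratio is then at most $1/\lambda$. It has *slack* $\xi$ if it may use the capacities $(1+\xi)q_j$, while OPT uses $q_j$.

The online model of [1], in which the user sees whether an AP works before using it, is the case $p_j=1$ and $\Theta=1$. In that case, OPT is their clairvoyant benchmark.

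## 3 Online Data Offloading

### 3.1 Problem Hardness Analysis

We first note that the online algorithm NDO of [1], as printed, does not have ratio 2. For $M\ge2$, take items of sizes $M+1,M,M,M+2$ (before normalization) with deadlines $1,1.2,1.4,2$. Offer capacity $2M$ at time 1 and $M+2$ at time 2. NDO inserts the first item, rejects the next two, and replaces the first by the last. It offloads $M+2$, while the optimum is $3M+2$.

The ratio 2 is nevertheless the right deterministic answer for their model.

***Theorem 1.*** With arbitrary sizes and no slack, the optimal asymptotic ratio of deterministic algorithms is $1+\Theta$. On instances with at most $k$ sizes, a deterministic guarantee of any fixed fraction $\lambda>1/(1+\Theta)$ requires $K=\Omega(k)$.

*Proof*: Let the greedy algorithm choose, at each opportunity, a feasible set that increases $\mathcal C$ the most. Let $\Phi$ be its solution and $\ell_i$ its final levels. Split every $I_{ij}$ at $\ell_i$.

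The lower parts contribute at most $\Theta\sum_i s_i\ell_i\le\Theta\,\mathcal C(\Phi)$ to OPT. The upper part of $I_{ij}$ has length at most $p_j(1-\ell_i)$. Greedy could have chosen the items that $\Phi^*$ assigns to $w_j$, so the upper parts contribute at most $\mathcal C(\Phi)$. Hence $\mathrm{OPT}\le(1+\Theta)\,\mathcal C(\Phi)$.

For the lower bound, take $k$ items with $1/2<s_1<\cdots<s_k\le1$ and $t_i=i$, and let all $p_j=1$. Round $h=1,\dots,\lfloor k/2\rfloor$ starts with an opportunity of rate 1 and capacity $s_{2h}$ at time $2h-3/2$. It can carry either $d_{2h-1}$ or $d_{2h}$, and nothing else.

If the algorithm sends nothing, the round ends. If it sends $d_i$, offer rate $\Theta$ and capacity $s_i$ at time $i$. Only $d_i$ can use this opportunity, so the algorithm gains at most 1 in the round, while the optimum gains at least $(1+\Theta)s_1$.

Therefore $\mathrm{OPT}\ge(1+\Theta)s_1\,\mathcal C(\Phi)$ and $\mathrm{OPT}\ge s_1\lfloor k/2\rfloor$. Letting $s_1\to1$ gives $K\ge(\lambda-1/(1+\Theta))\lfloor k/2\rfloor$. ■

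The next bound survives both randomization and slack. From now on, let $x_0=\ln\frac1{1-\gamma}$, so that $x_0=1-\gamma\ln\Theta$ by (1).

***Theorem 2.*** Let $0\le\xi<1$ and $\lambda>(1+\xi)\gamma$. There is a $k$ such that no randomized algorithm with slack $\xi$ guarantees the fraction $\lambda$ on instances with $k$ sizes, even if all $p_j=1$.

*Proof*: Take a complete $b$-ary tree of depth $D=b^2$, with leaves $1,\dots,k=b^D$ from left to right. Leaf $a$ holds items of size $2^{a-k}$ and deadline $a$, of total size $V$, where $V$ is a positive integer. The *volume* of a node is the total size below it. The root has volume $S=kV$.

The root is *active*. Each active internal node independently drops one uniformly random child, and its other children become active. The active nodes of depth $h$ have total volume $\mu_hS$, where $\mu_h=(1-1/b)^h$.

The active internal nodes issue opportunities in preorder. A node of depth $h$ with leaves $a,\dots,a'$ issues opportunities at distinct times in $(a-1,a]$. Each has capacity $2^{a'-k}$ and rate

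$$R_h=\min\{\Theta,\ \max\{1,(1-\gamma)/\mu_h\}\},$$

and their total capacity is $1/b$ of the node's volume. The times are fixed in advance for the whole tree. They can follow preorder because $a$ never decreases in that order.

These opportunities can carry only items below their node. Indeed, items to the left have expired, and items to the right are too large since $\xi<1$.

The offline solution fills each node's opportunities with the items of its dropped child. They fit exactly because all sizes are powers of two and each leaf has integer volume. Thus

$$\frac{\mathrm{OPT}}S\ge\frac1b\sum_{h<D}\mu_hR_h\ \xrightarrow{\,b\to\infty\,}\ \gamma+(1-\gamma)\ln\Theta+(1-\gamma)=1+(1-\gamma)\ln\Theta. \tag{2}$$

The three terms come from the ranges $R_h=1$, $1<R_h<\Theta$ and $R_h=\Theta$ of the Riemann sum.

Now fix a deterministic algorithm. Follow a random path $v_0,\dots,v_D$ from the root, moving to a uniformly random active child at each step. Let $y_h$ be the expected fraction of the volume of $v_h$ that is delivered by the opportunities of $v_h$. Then $y_h\le(1+\xi)/b$. Let $z_h$ be the expected fraction of that volume delivered by the opportunities of its proper ancestors.

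Given $v_h$ and the input up to its last opportunity, its dropped child is still uniform. Hence $v_{h+1}$ is uniform among all $b$ children, and $z_{h+1}=z_h+y_h$. It follows that $\sum_hy_h=z_D\le1$. Since $v_h$ is uniform among the active nodes of depth $h$,

$$\frac{\mathbb E\,\mathcal C(\Phi)}S=\sum_{h<D}\mu_hR_hy_h\le(1-\gamma)+\frac{1+\xi}b\sum_{h<D}\big(\mu_hR_h-(1-\gamma)\big)^+ .$$

A term of the last sum is positive only if $\mu_h>1-\gamma$, and then $R_h=1$. As $b\to\infty$, the right side therefore tends to

$$(1-\gamma)+(1+\xi)\int_0^{x_0}\big(e^{-x}-(1-\gamma)\big)dx\le(1+\xi)\big(1-(1-\gamma)x_0\big)=(1+\xi)\gamma\big(1+(1-\gamma)\ln\Theta\big).$$

Compare this with (2). For a large fixed $b$, the expectation of $\lambda\,\mathrm{OPT}-\mathcal C(\Phi)$ is at least a positive constant times $V$. By averaging, the same holds for every randomized algorithm. Letting $V\to\infty$ proves the theorem. ■

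### 3.2 The Basic Solution

Fix $0<\varepsilon\le1/5$ and let $N=\lceil1/(\gamma\varepsilon)\rceil$. The solution has two phases.

In the first phase, we sort the items of each size by deadline and cut the list into consecutive *blocks* of $N$ items. An incomplete last block is ignored. We write $s_B$ for the common size of the items of block $B$. A block is *live* at $w_j$ if all its deadlines are at least $\tau_j$.

In the second phase, we choose items by prices. Define

$$g(x)=\begin{cases}(1-\gamma)e^x,&0\le x\le x_0,\\ e^{(x-x_0)/\gamma},&x_0\le x\le1,\end{cases}$$

and put $g_a=g(a/N)$ and $G_a=(g_0+\cdots+g_{a-1})/N$ for $0\le a\le N$. The prices $g_a$ increase with $a$, and $g_N=\Theta$.

Let $n_B(y)$ be the number of items of $B$ whose level exceeds $y$. Crossing level $y$ in block $B$ has price $g_{n_B(y)}$. The *score* at $w_j$ of an item of $B$ at level $x$ is its saving minus the price, per unit of size:

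$$h_{Bj}(x)=\int_x^{T_j(x)}\big(r_j-g_{n_B(y)}\big)\,dy. \tag{3}$$

The score of the block is $H_{Bj}=\max\{0,\max_{i\in B}h_{Bj}(\ell_i)\}$. All levels here are taken just before $w_j$.

### 3.3 The Detailed Algorithm

Algorithm 1 is the Level-priced Data Offloading (LDO) algorithm.

**Algorithm 1** The LDO Algorithm

1. Form the blocks. Set $\Phi=\emptyset$ and all levels to 0.
2. **For** each arriving opportunity $w_j$:
   1. Compute $H_{Bj}$ for every live block $B$.
   2. Consider the 0-1 knapsack problem on the live blocks with $H_{Bj}>0$, with weights $s_B$, profits $s_BH_{Bj}$ and capacity $q_j$. Find a solution with at least $1-\varepsilon$ times the optimal profit.
   3. From each selected block, take one item $d_i$ of largest score. Add $(i,j)$ to $\Phi$ and set $\ell_i=T_j(\ell_i)$.
3. **Return** $\Phi$.

The solution respects all deadlines and capacities. The knapsack step takes polynomial time by the approximation scheme of Ibarra and Kim [3], which finds a $(1-\varepsilon)$-optimal 0-1 knapsack solution. Hence LDO runs in polynomial time for fixed $\varepsilon$ and $\Theta$. The constants $g_a$ may be rounded up to nearby rationals, because the inequality of Lemma 1 below is strict.

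### 3.4 Examples

For illustration, take $\Theta=1$ and $N=2$, so that $g_0\approx0.368$ and $g_1\approx0.607$. Let a block have levels $0$ and $0.3$.

If $p_j=0.2$, the two items have scores about $0.079$ and $0.088$. LDO replicates the second item, although the first would give the larger immediate saving ($0.2$ against $0.14$). If $p_j=1$, the scores are about $0.561$ and $0.442$, and LDO sends the first item. Thus LDO can stack unreliable opportunities on one item and keep another for a reliable opportunity.

### 3.5 Performance Analysis

The first lemma records the property for which the prices were chosen.

***Lemma 1.*** For $0\le a\le N$ and $r\in[1,\Theta]$, we have $G_a+(r-g_a)^+>(1-\varepsilon)\gamma r$.

*Proof*: Let $x=a/N$. If $x\le x_0$, then $\int_0^xg=g(x)-1+\gamma$, so

$$\int_0^xg+(r-g(x))^+\ge r-1+\gamma\ge\gamma r.$$

If $x\ge x_0$, then $\int_0^xg=\gamma g(x)$, and the left side is again at least $\gamma r$.

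The slope of $\ln g$ is at most $1/\gamma$. Hence $g$ grows by a factor of at most $e^\varepsilon$ over an interval of length $1/N$, and $G_a\ge e^{-\varepsilon}\int_0^xg$. The lemma follows because $e^{-\varepsilon}>1-\varepsilon$. ■

The next lemma handles replication. It says that a block behaves as if it contained an item at every level.

***Lemma 2.*** For every block $B$ and opportunity $w_j$,

$$H_{Bj}=\max_{0\le x\le1}\int_x^{T_j(x)}\big(r_j-g_{n_B(y)}\big)^+dy. \tag{4}$$

*Proof*: The inequality "$\le$" is immediate. For the converse, write $T=T_j$, $h=h_{Bj}$ and $u(y)=r_j-g_{n_B(y)}$. The function $u$ is nondecreasing and right-continuous, and it changes only at levels of items of $B$.

Fix $x$ for which the integral is positive, and let $x'$ be the least $y\ge x$ with $u(y)>0$. Since $T(x')\ge T(x)$, the integral is at most $h(x')$.

From $u(x')>0$ and $g_N\ge r_j$, we get $n_B(x')<N$. So some item has level at most $x'$. Let $x_-$ be the largest such level. There are two cases.

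If no item has level above $x'$, then $u$ is a positive constant on $[x_-,1]$. On this interval $h(y)$ is proportional to $1-y$, so $h(x')\le h(x_-)$.

Otherwise, let $x_+$ be the smallest level above $x'$. The function $U(y)=\int_0^yu$ is convex on $[0,1]$ and affine on $[x_-,x_+]$. Since $T$ is affine, $h=U\circ T-U$ is convex on $[x_-,x_+]$. Thus $h(x')\le\max\{h(x_-),h(x_+)\}$.

In both cases, $h(x')\le H_{Bj}$. ■

We now split the saving of LDO into scores and prices. Let $\beta_j$ be the knapsack profit selected at $w_j$, and let $\bar n_B$ be the final value of $n_B$. An assignment increases $n_B(y)$ by one exactly on the interval that it crosses, and $g_0+\cdots+g_{a-1}=NG_a$. Summing (3) over all assignments gives

$$\mathcal C(\Phi)=A+\sum_j\beta_j,\qquad\text{where } A=\sum_Bs_BN\int_0^1G_{\bar n_B(y)}\,dy. \tag{5}$$

A *charging* maps some of the items to blocks, with at most $N$ items mapped to each block. The block $B(i)$ must consist of items of size $s_i$ that come after $d_i$ in the deadline order. In particular, $B(i)$ is live at $w_j$ whenever $(i,j)\in\Phi^*$.

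For $X\subseteq\Phi^*$, let $W(X)=\sum_{(i,j)\in X}s_ir_j|I_{ij}|$. Then $W(\Phi^*)=\mathrm{OPT}$, and the pairs of one item contribute at most $\Theta s_i$.

***Lemma 3.*** For any charging and any $X\subseteq\Phi^*$ whose items are all charged,

$$(1-\varepsilon)\gamma\,W(X)\le A+\sum_{(i,j)\in X}s_iH_{B(i)j}.$$

*Proof*: Let $(i,j)\in X$ and $B=B(i)$. Integrating Lemma 1 over $I_{ij}$ gives

$$(1-\varepsilon)\gamma r_j|I_{ij}|\le\int_{I_{ij}}G_{\bar n_B(y)}\,dy+\int_{I_{ij}}\big(r_j-g_{\bar n_B(y)}\big)^+dy.$$

The counts $n_B(y)$ only grow with time, and $I_{ij}$ has the form $[x,T_j(x))$. By Lemma 2, the last integral is at most $H_{Bj}$.

Multiply by $s_i$ and sum over $X$. The intervals of one item are disjoint, and at most $N$ items are charged to each block. Hence the first integrals sum to at most $A$. ■

It remains to find a charging under which the optimum rarely uses one block twice in the same opportunity.

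***Theorem 3.*** On every instance with at most $k$ distinct sizes, LDO uses no slack and satisfies

$$\mathcal C(\Phi)\ge(1-3\varepsilon)\gamma\,\mathrm{OPT}-\frac{8\Theta k}{\varepsilon^2}.$$

*Proof*: For each size $s$, let $L=\lceil1/(\varepsilon s)\rceil$, and divide the blocks of this size into consecutive *groups* of $L$ blocks. Whenever a group is followed by a complete group, take a uniformly random bijection from the items of the former to those of the latter. Charge each item to the block of its image.

Fewer than $2LN$ items of size $s$ remain uncharged, and their total size is at most $4N/\varepsilon$. So the uncharged items of all sizes contribute at most $4\Theta Nk/\varepsilon$ to OPT.

Let $X$ consist of the pairs $(i,j)\in\Phi^*$ such that $d_i$ is charged and no other item assigned to $w_j$ by $\Phi^*$ is charged to $B(i)$. At most $1/s$ items of size $s$ fit in $w_j$, and two given items receive the same block with probability at most $1/L$. Each pair with a charged item therefore lies in $X$ with probability at least $1-\varepsilon$. We fix a charging for which

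$$W(X)\ge(1-\varepsilon)\big(\mathrm{OPT}-4\Theta Nk/\varepsilon\big).$$

For each $j$, the blocks $B(i)$ with $(i,j)\in X$ are distinct and live, and their total weight is at most $q_j$. Those of positive score form a feasible solution of the knapsack problem at $w_j$. Hence

$$\sum_{i:(i,j)\in X}s_iH_{B(i)j}\le\frac{\beta_j}{1-\varepsilon}.$$

Lemma 3 and (5) now give $\mathcal C(\Phi)\ge(1-\varepsilon)^2\gamma\,W(X)$. The theorem follows from $(1-\varepsilon)^3\ge1-3\varepsilon$ and $\gamma N\le2/\varepsilon$. ■

The random bijections occur only in the analysis. By Theorem 1, the linear dependence on $k$ cannot be improved by any deterministic algorithm that beats the ratio $1+\Theta$.

## 4 Extension

### 4.1 The Extended Problem

We now allow arbitrary sizes and give the algorithm a small slack. Geometric rounding alone leaves a number of sizes that depends on the smallest item. We show that the additive constant can nevertheless be made independent of the instance.

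### 4.2 The Rounded LDO Algorithm

Round each size down to a power of $1/(1+\varepsilon)$. Run LDO on the rounded sizes, with capacity $(1+\varepsilon)q_j$ in the knapsack step. The true load on $w_j$ is then at most $(1+\varepsilon)^2q_j\le(1+3\varepsilon)q_j$.

### 4.3 Performance Analysis

The analysis rests on two facts: blocks with similar levels have similar scores, and the supply of blocks with low levels only shrinks.

***Lemma 4.*** Suppose that, just before $w_j$, the sorted levels of $B'$ exceed the corresponding sorted levels of $B$ by at most $\delta$. Then $H_{B'j}\ge H_{Bj}-\delta p_jr_j$.

*Proof*: Let $x$ attain the maximum in (4) for $B$. If $x+\delta\ge1$, then $H_{Bj}\le\delta p_jr_j$ and the claim holds.

Otherwise, use $x+\delta$ in (4) for $B'$. We have $n_{B'}(y+\delta)\le n_B(y)$ and $T_j(x+\delta)-\delta=T_j(x)-\delta p_j$. Therefore

$$H_{B'j}\ge\int_x^{T_j(x)-\delta p_j}\big(r_j-g_{n_B(y)}\big)^+dy\ge H_{Bj}-\delta p_jr_j.\qquad■$$

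***Theorem 4.*** There is a constant $K=K(\varepsilon,\Theta)$ such that, on every instance, Rounded LDO has slack at most $3\varepsilon$ and satisfies

$$\mathcal C(\Phi)\ge(1-5\varepsilon)\gamma\,\mathrm{OPT}-K.$$

*Proof*: We use the rounded sizes throughout. This underestimates the saving of the algorithm and keeps $\Phi^*$ feasible, with $W(\Phi^*)\ge(1-\varepsilon)\mathrm{OPT}$.

Charge each item to the next block of its size, if there is one. Fewer than $2N$ items of each size remain uncharged. The sizes form a geometric sequence, so these items have total size at most $4N/\varepsilon$.

*Step 1: pools.* An opportunity has *scale* $\nu\in\{0,1,\dots\}$ if $2^{-\nu-1}<q_j\le2^{-\nu}$. For each scale $\nu$, partition the blocks with $s_B\le2^{-\nu}$ into *pools*. The *fine pool* contains all blocks with $s_B\le\varepsilon2^{-\nu-1}$, and each remaining size forms its own pool. A scale has at most $J=2+\log_{1+\varepsilon}(2/\varepsilon)$ pools. Pools of different scales are regarded as different.

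*Step 2: exceptional blocks.* Let $\delta=1/\lceil\Theta/(\gamma\varepsilon^2)\rceil$. A *profile* is a sorted vector in $\{0,\delta,2\delta,\dots,1\}^N$. For a pool $P$ and a profile $\pi$, let $Z_j(P,\pi)$ be the set of blocks of $P$ that are live at $w_j$ and whose sorted levels just before $w_j$ are coordinatewise at most $\pi$.

If $P$ has scale $\nu$, call $Z_j(P,\pi)$ *scarce* when its weight $\sum s_B$ is less than $2^{-\nu}$. Call a block *exceptional* if it belongs to a scarce set for some $P$, $\pi$ and $j$.

Levels only rise and blocks only expire, so $Z_j(P,\pi)$ shrinks as $j$ grows. For fixed $(P,\pi)$, all scarce sets are thus contained in the first one. The exceptional blocks consequently have total weight at most

$$\sum_{\nu\ge0}J(1+1/\delta)^N2^{-\nu}=2J(1+1/\delta)^N.$$

Delete from $\Phi^*$ the pairs whose item is uncharged or is charged to an exceptional block. This reduces $W$ by at most

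$$K=\Theta N\big(4/\varepsilon+2J(1+1/\delta)^N\big).$$

*Step 3: truncation.* Also delete each pair whose interval $I_{ij}$ starts above $1-\varepsilon/\Theta$. An affected item loses at most $\varepsilon s_i$ and keeps at least $(1-\varepsilon)s_i$. The remaining set $X$ therefore satisfies

$$W(X)\ge(1-\varepsilon)^2\,\mathrm{OPT}-K. \tag{6}$$

Each $(i,j)\in X$ has $|I_{ij}|\ge p_j\varepsilon/\Theta$, and hence

$$\delta p_j\le\gamma\varepsilon|I_{ij}|. \tag{7}$$

*Step 4: a knapsack solution.* Fix $w_j$, of scale $\nu$. For every $(i,j)\in X$, the block $B(i)$ lies in a pool of this scale, because $s_i\le q_j$. Consider a pool $P$ that occurs in this way. Let $V_P\le q_j$ be the total size of the items with $(i,j)\in X$ and $B(i)\in P$. Among their blocks, let $B$ have the largest score.

Round the sorted levels of $B$ up to multiples of $\delta$, obtaining a profile $\pi$. Then $B\in Z_j(P,\pi)$. Since $B$ is not exceptional, this set has weight at least $2^{-\nu}\ge V_P$. By Lemma 4, each of its blocks has score at least $H_{Bj}-\delta p_jr_j$.

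Select blocks from $Z_j(P,\pi)$ until their weight reaches $V_P$. In a pool of a single size, the selected weight is exactly $V_P$. In the fine pool, it is at most $V_P+\varepsilon q_j$.

The pools of scale $\nu$ are disjoint, and $\sum_PV_P\le q_j$. So the selected blocks are distinct and fit in capacity $(1+\varepsilon)q_j$. Since scores of blocks are nonnegative, we obtain

$$\frac{\beta_j}{1-\varepsilon}\ge\sum_{i:(i,j)\in X}s_i\big(H_{B(i)j}-\delta p_jr_j\big).$$

Sum this over $j$ and apply (7), Lemma 3 and (5). The result is

$$(1-\varepsilon)\gamma\,W(X)\le\frac{\mathcal C(\Phi)}{1-\varepsilon}+\gamma\varepsilon\,W(X).$$

Thus $\mathcal C(\Phi)\ge(1-\varepsilon)(1-2\varepsilon)\gamma\,W(X)$. Together with (6) and $(1-\varepsilon)^3(1-2\varepsilon)\ge1-5\varepsilon$, this proves the theorem. ■

By Theorems 2 and 4, the optimal asymptotic ratio with slack $\xi\in(0,1)$ lies between $1/((1+\xi)\gamma)$ and $1/\gamma$, with or without randomization. It tends to $1/\gamma$ as $\xi\to0$.

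A deterministic algorithm needs both the additive constant and the presence of all items at the start. To see this, let $\Theta=1$, $p_j=1$ and $\xi<1/2$. Take one item of size 1 with deadline 2, and two items of size $1/2$ with deadline 1. Offer capacity 1 at time $1/2$. If the large item is sent, offer capacity 1 at time 2. Otherwise, offer capacity $1/2$ twice before time 1. The optimum is 2, and the algorithm gains at most 1. If items could be released later, this loss could be repeated indefinitely.

## 5 Related Work

The model is due to Gao *et al.* [1]. The closest result on offloading is that of Deng and Hou [4], who obtain the fraction $1-1/e$ for an operator that divides WiFi service among users with large demands. That guarantee concerns divisible traffic and does not cover indivisible items replicated over failing APs.

The constant $1-1/e$ for online matching goes back to Karp, Vazirani and Vazirani [5]. The constant $\gamma$, the price curve $g$ and the use of rising rates in the lower bound come from the work of Ma and Simchi-Levi [6] on matching with multiple prices. Feng, Tang, Wang and Wu [7] showed that the $1-1/e$ barrier persists when neighborhoods are intervals. Theorem 2 combines these phenomena, using intervals that are produced by sizes and deadlines alone.

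Pricing each level separately is an idea from online allocation with free disposal [8], [9]. There, an assignment replaces a level by a maximum, and the least loaded slot is always the best one to use. As Section 3.4 shows, this fails under replication, and Lemma 2 takes its place. Charging items to the next block adapts the linear grouping of Fernandez de la Vega and Lueker [10] to deadlines.

For $\Theta=1$, the objective is monotone submodular, so the greedy ratio 2 follows from [2]. For online welfare maximization with general coverage valuations, no polynomial-time algorithm beats 2 unless NP = RP [11]. Better ratios are known for divisible items with concave returns [12], which corresponds to vanishing $p_j$, and for fractional or small-bid assignment under submodular constraints [13]. Our results allow reliable and unreliable opportunities in any mixture, each taking a knapsack of items.

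Online matching with stochastic rewards [14], [15] also has assignments that can fail. The algorithms that beat 2 in that model observe failures and react to them, and they are compared with stronger benchmarks. Here, neither the algorithm nor the offline plan observes outcomes.

## 6 Conclusion

We have determined the cost of not knowing future access points in deadline-constrained offloading with replication, when all items are present at the start. The optimal asymptotic ratio tends to $1/\gamma$ as the bound on the number of sizes grows, and also as a positive slack vanishes. For uniform costs this is $e/(e-1)$, and a deterministic algorithm comes arbitrarily close to it. With arbitrary sizes and exact capacities, the deterministic ratio is $1+\Theta$. We have not determined the randomized ratio in that last case, which our results place between $1/\gamma$ and $1+\Theta$.
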